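\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Collaborative Learning Near the Rate-Distortion Limit with Known Input Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many bits $m$ learners must exchange to learn a common classifier from samples drawn under different input distributions. The family of regression functions and the prior are arbitrary. We assume that the input distributions are known and do not depend on the parameter, that messages are broadcast, and that the protocol decides how many samples each learner draws. Risk is the squared $L_2$ error of the estimated posterior, averaged over the learners. The rate-distortion function $R(D)$ of the classifier bounds the communication from below. We prove that this bound is nearly achievable: risk $(1+\delta)D$ is reached with $O_\delta(R(D)+m)$ expected bits in total and $O_\delta((R(D)/D+m)\log 2m)$ samples in total. If the label probabilities are bounded away from zero and the learning curve decays at most polynomially, the network also comes within a factor $1+\delta$ of the Bayes risk of a centralized learner with $n$ samples. It then uses $O((n+m\log 2n)\log 2m)$ samples and $O(I(Z^n;\theta)+m\log 2n)$ bits. The logarithmic factor in the sample size cannot be removed in general. We exhibit problems on which every interactive protocol needs $\Omega(\log m)$ times as many samples as a centralized learner, unless its communication is exponential in the entropy of the classifier divided by $m\log m$. The protocols are not claimed to be computationally efficient.
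\end{abstract}

\section{Introduction}

In Bayesian supervised learning the posterior $W(y|x,\theta)$ is a random function, so it has a rate-distortion function $R(D)$. Nokleby, Beirami and Calderbank \cite{nbc} used this function to bound the Bayes risk from below, and rate-distortion bounds for a single learner were developed further in \cite{hafez,jeon}. The paper \cite{nbc} ends with a question about networks. Since $R(D)$ measures the cost of describing a classifier, does it also measure what a group of learners must exchange in order to learn one?

One direction is immediate. If the exchanged bits determine a classifier with risk $D$, they carry at least $R(D)$ nats. Obvious protocols do not come close to this. The learners can pool their samples, but a single sample may take exponentially more bits to describe than the classifier. They can each learn alone and publish the result, but this may multiply both the bits and the samples by the number $m$ of learners. They cannot delegate the task to one of them, because different learners see different parts of the input space.

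Known lower bounds also suggest a negative answer. When the data are spread evenly, sparse problems can require far more communication than it takes to write down the solution \cite{shamir,bgmnw,dagan}. A learner with too few samples cannot tell which features of its data are signal, so it has to transmit the noise as well.

We show that the answer is nevertheless positive for every family and every prior, provided that the input distributions are known and the samples may be allocated unevenly. The network reaches risk $(1+\delta)D$ by broadcasting $O_\delta(R(D)+m)$ bits. The number of samples it uses is within a factor $O_\delta(\log 2m)$ of $R(D)/D+m$, where $R(D)/D$ is the familiar description-length bound for a centralized learner \cite{barroncover}. In the protocol most turns use small batches and a few use large ones, with the probability of a batch roughly inversely proportional to its size. We also show that both the imbalance and the factor $\log m$ are necessary.

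The closest earlier work falls into two groups. Distributed PAC learning \cite{bbfm,daume,klmy} treats nodes with different distributions and seeks low communication. Its general protocols are based on boosting and transmit examples, so their cost in bits grows with the description length of an input. Collaborative PAC learning \cite{bhpq,czz,nz,hjz} lets a learner sample each node on demand and seeks a small total number of samples, but it pools those samples. A factor $\log m$ appears there because the error must be small at every node. Our risk is an average over nodes, for which a centralized learner pays no such factor, so our logarithm is caused by the limit on communication. Neither group assumes known input distributions, and our results do not subsume theirs. To our knowledge, no earlier result attains the rate-distortion bound on communication, up to constants and $O(1)$ bits per node, with a comparable number of samples for general models.

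The proofs borrow several ideas. We control overfitting through mutual information \cite{russozou,xuraginsky}, and use midpoints of classifiers as in aggregation theory \cite{audibert,lecue}. An optimal compression leaves behind a concentrated conditional law; this is implicit in the optimality conditions for $R(D)$ \cite{csiszar} and is related to the decompositions in \cite{eldan}. Our random batch sizes resemble randomized multilevel methods \cite{rheeglynn}. Channel simulation \cite{harsha,sfrl} converts information into bits. The building block of the lower bound is the hide-and-seek problem of \cite{shamir}. The main new ingredient is Lemma~\ref{lem:turn}, which shows that, across scales, a node's bits are either informative about the optimal description of the classifier or can be charged to the distortion of that description.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} presents the achievability theorem, the protocol, and a version without a prior. Section~\ref{sec:samples} compares the network with the best centralized learner and gives the lower bounds. Section~\ref{sec:cases} treats two examples, and Section~\ref{sec:conclusion} concludes. Most proofs are in the appendices.

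{\bf Notation:} Information is measured in nats and message lengths in bits. The letter $C$ denotes a universal constant that may change from line to line. We write $\KL$ for relative entropy and $\TV$ for total variation distance. A random variable is {\em generated from} $T$ if it is a function of $T$ and fresh independent randomness. We use the Donsker--Varadhan inequality in the following form: if $E\,e^{F(A,b)}\le1$ for every fixed $b$, then $E\,F(A,B)\le I(A;B)$.

\section{Problem Statement}\label{sec:problem}

The parameter $\theta\in\Lambda$ has prior $q$, inputs lie in $\mathcal X$, and labels lie in $\{1,\dots,M\}$. Both $\Lambda$ and $\mathcal X$ are standard Borel spaces. A {\em classifier} $g(y|x)$ is a measurable map from $\mathcal X$ to probability vectors. The regression function $W=W(y|x,\theta)$ is jointly measurable and is a classifier for each $\theta$.

There are $m$ nodes. Given $\theta$, node $v$ can draw independent samples $(X,Y)$ with law $p_v(dx)W(y|x,\theta)$. The family, the prior and $p_1,\dots,p_m$ are known to all nodes, and $p_v$ does not depend on $\theta$. Since an input may record the identity of its node, the model includes nodes with different but statistically related labeling rules.

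Define
\[
\ip{g}{g'}_v=\int\sum_{y}g(y|x)g'(y|x)\,p_v(dx),\qquad
\norm{g}^2=\frac1m\sum_{v=1}^m\norm{g}_v^2 .
\]
Thus $\norm{\cdot}$ is the $L_2$ norm for the pooled distribution $\bar p=\frac1m\sum_vp_v$. Any two classifiers are at squared distance at most $2$. For a random variable $T$, let $W_T=E[W|T]$, taken pointwise, and put
\[
e_v(T)=E\norm{W-W_T}_v^2,\qquad e(T)=\frac1m\sum_ve_v(T).
\]
The single classifier $W_T$ is the best estimate from $T$ at all nodes simultaneously.

\begin{definition}
In a {\em protocol} the nodes write bits on a public board. The board and the public randomness determine who writes next, when the protocol stops, and the output classifier $\hat W$. Before writing a bit, a node may draw further samples. Its actions may depend on its own samples, the board, and public and private randomness. We write $B$ for the number of bits written and $N_v$ for the number of samples drawn by node $v$. The {\em risk} is $E\norm{W-\hat W}^2$.
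\end{definition}

On a connected graph, the board can be maintained by passing each bit once over every link of a spanning tree.

\begin{definition}
The {\em rate-distortion function} is $R(D)=\inf I(\theta;V)$, where the infimum is over random classifiers $V$ with $E\norm{W-V}^2\le D$.
\end{definition}

This is the $L_2$ rate-distortion function of \cite{nbc} for the input distribution $\bar p$, written in terms of squared error. It does not depend on how $\bar p$ is divided among the nodes.

\begin{lemma}\label{lem:converse}
Every protocol with risk at most $D$ satisfies $E[B]\log2\ge R(D)$.
\end{lemma}
\begin{IEEEproof}
Given the public randomness, the possible final boards form a prefix-free set. Hence $E[B]\log 2$ is at least the conditional entropy of the board, which is at least $I(\theta;\hat W)$.
\end{IEEEproof}

\section{Main Results}\label{sec:main}

\subsection{Achievability}

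\begin{theorem}\label{thm:main}
For every $\delta\in(0,1]$ there is a constant $C_\delta$, bounded by a polynomial in $1/\delta$, with the following property. Consider any problem as in Section~\ref{sec:problem}, any $D\in(0,2]$ with $R(D)<\infty$, and any $\lambda\ge m$. There is a deterministic protocol, with at most $3m$ messages and with sample sizes fixed in advance, such that
\begin{align*}
E\norm{W-\hat W}^2&\le(1+\delta)D+R(D)/\lambda,\\
E[B]&\le C_\delta\,(R(D)+\lambda D+m),\\
\sum_vN_v&\le C_\delta\,\lambda\log(2m),\qquad \max_vN_v\le C_\delta\,\lambda .
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Applying the theorem with $\delta/2$ and $\lambda=m+2R(D)/(\delta D)$ gives the following.

\begin{corollary}\label{cor:main}
Under the same assumptions, risk $(1+\delta)D$ is achievable with
\[
E[B]=O_\delta(R(D)+m),\qquad \sum_vN_v=O_\delta\Big(\Big(\frac{R(D)}D+m\Big)\log(2m)\Big).
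\]
\end{corollary}

By Lemma~\ref{lem:converse}, the least expected communication needed for risk $(1+\delta)D$ therefore lies between $R((1+\delta)D)/\log 2$ and $O_\delta(R(D)+m)$. The constants do not depend on the number of classes, the dimension of the inputs, or the relation among the $p_v$. The $O_\delta(R(D))$ bits are a total for the network and not a cost per node.

\subsection{The Protocol}

We first describe what a node can do with one batch of samples. The parameter $s$ below is an exchange rate between nats and squared error.

\begin{lemma}\label{lem:message}
Fix a node $v$, $\alpha\in(0,1/6]$ and $s\ge1$. Let $T$ take countably many values, and let $Z$ consist of $N=\lceil32s/\alpha^2\rceil$ samples of node $v$ that are independent of $T$ given $\theta$. For every $\eta>0$ there is a countably valued $U$, generated from $(Z,T)$, such that the following hold up to an additive $\eta$. With $\Delta=e_v(T)-e_v(T,U)$,
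\begin{equation}\label{eq:cost}
I(Z;U|T)\le4s\Delta,
\end{equation}
and for every random element $G$ of $L_2(p_v;\mathbb R^M)$,
\begin{equation}\label{eq:stable}
e_v(T,U)-E\norm{W-G}_v^2\le\frac2s\,I(\theta;G|T,U)+\alpha^2\Delta .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. Inequality \eqref{eq:cost} says that the message spends $O(s)$ nats per unit of error removed. Inequality \eqref{eq:stable} says that it leaves almost nothing that could be removed at a price well below $s$, even by someone who knows $\theta$. We invoke the lemma finitely many times and can take $\eta$ as small as we wish. We therefore omit these errors from the displays and absorb them at the end of each proof.

A turn chains such messages. Put $s_j=2^j$ and fix integers $J\ge a\ge1$. Starting from the public history $T_0=S$, node $v$ obtains $U_j$ from Lemma~\ref{lem:message} with $s=s_j$, side information $T_{j-1}$ and a fresh batch $Z_j$. It then sets $T_j=(T_{j-1},U_j)$. In a {\em turn of depth $k$} it publishes $(U_1,\dots,U_k)$ as one message. The {\em cost} of this turn is
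\[
I(Z_1,\dots,Z_k;U_1,\dots,U_k|S)=\sum_{j\le k}I(Z_j;U_j|T_{j-1}).
\]
A {\em random turn} has a public, independent depth $k\in\{a,\dots,J\}$ with
\[
\pi_j:=\Pr(k\ge j)=\min\{1,s_a/s_j\},\qquad 1\le j\le J .
\]

To analyze a turn we compare it with a description $V$ of the classifier. The description is used only in designing and analyzing the protocol, and no node observes it.

\begin{lemma}\label{lem:turn}
Let $V$ be a random classifier such that $(S,V)$ is independent of the fresh batches given $\theta$. Suppose that $I(\theta;V|S)\le R<\infty$. Put $\epsilon_v=E\norm{W-V}_v^2$, and let
\[
u_v=\sum_{j=1}^J\pi_j\,I(V;U_j|T_{j-1})
\]
be the information about $V$ in a random turn of node $v$. Then the expected cost of that turn is at most
\begin{equation}\label{eq:turncost}
8s_a\epsilon_v+32u_v/\alpha,
\end{equation}
and the error after a turn of the minimum depth $a$ satisfies
\begin{equation}\label{eq:turnrisk}
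e_v(T_a)\le(1+6\alpha)\epsilon_v+\frac{8u_v}{\alpha s_a}+\frac{2R}{s_J}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. The lemma gives two alternatives. Either a random turn reveals much about $V$, at a proportionate cost, or a short turn already brings the node's error close to that of $V$. The first alternative cannot hold for long, because all turns together reveal at most $I(\theta;V)$ nats about $V$.

The protocol accordingly has two parts. First, uniformly chosen nodes take fewer than $2m$ random turns, with $s_J/s_a$ of order $m$. Then every node takes one turn of depth $a$. The $O(\log 2m)$ possible depths contribute about equally to the expected number of samples, which is the source of the logarithm.

\subsection{Learning Without a Prior}

Because Theorem~\ref{thm:main} holds for every prior, it has a worst-case counterpart.

\begin{corollary}\label{cor:minimax}
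Let $D\in(0,2]$. Suppose that the family of regression functions is totally bounded in $\norm{\cdot}$, and that each member is within squared distance $D$ of one of at most $e^H$ fixed classifiers. There is a protocol with public randomness that draws at most $C(H/D+m)\log(2m)$ samples and, for every $\theta$, has risk at most $12D$ and writes at most $C(H+m)$ bits in expectation.
\end{corollary}

The proof is in Appendix~\ref{app:consequences}.

\section{Sample Complexity Bounds}\label{sec:samples}

\subsection{Matching a Centralized Learner}

The quantity $R(D)/D$ can exceed the true centralized sample complexity, typically by a logarithm in parametric models. Running the protocol in stages removes this loss. Let $Z^n$ consist of $n$ samples with inputs drawn from $\bar p$, and let $r(n)=e(Z^n)$ be the Bayes risk of a centralized learner.

\begin{theorem}\label{thm:central}
Let $n\ge1$ and $\delta\in(0,1]$. Suppose that $W(y|x,\theta)\ge\gamma>0$ for all $x,y,\theta$, and that for some $A\ge1$ and $b\ge0$,
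\begin{equation}\label{eq:regular}
r(\lfloor n2^{-k}\rfloor)\le A\,2^{bk}\,r(n)\qquad\text{for all integers }k\ge0 .
\end{equation}
Then there is a deterministic protocol with risk at most $(1+\delta)r(n)$ and
\[
E[B]\le C'\big(I(Z^n;\theta)+m\log(2n)\big),\qquad
\sum_vN_v\le C'\big(n+m\log(2n)\big)\log(2m),
\]
where $C'$ depends only on $\delta,\gamma,A,b$.
\end{theorem}

The proof is in Appendix~\ref{app:consequences}. Condition \eqref{eq:regular} says that the learning curve decays at most polynomially. The mutual information $I(Z^n;\theta)$ is the quantity that limits a learner in \cite{nbc}. The theorem shows that, up to constants and the term $m\log(2n)$, exchanging this much information is also enough.

\subsection{Lower Bounds}

The next theorem shows that the logarithm, the large batches and the additive $m$ in Theorem~\ref{thm:main} are all needed. It covers protocols with any number of rounds and with adaptive sampling.

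\begin{theorem}\label{thm:lower}
Let $m=2^L$ with $L\ge1$, and let $K\ge2L+40$ be an integer. Call a protocol {\em admissible} if its risk is at most $1/20$ and $E[B]\le2^{K/4}$.
\begin{enumerate}
\item[(a)] There is a binary problem, with $W\in\{1/4,3/4\}$ and $\theta$ uniform on $2^{mLK}$ values, on which every admissible protocol satisfies
\[
E\sum_vN_v\ge mL^2K/2000 .
\]
\item[(b)] There is a binary problem, with $W\in\{1/4,3/4\}$ and $\theta$ uniform on $2^K$ values, on which every admissible protocol satisfies $\Pr(\max_vN_v>K/4)\ge0.48$.
\item[(c)] For every $\rho\in(0,1/2]$ there is a problem in which $\theta$ consists of $m$ independent Bernoulli$(\rho)$ bits and every protocol with risk at most $\rho(1-\rho)$ has $E[B]\ge m/2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

In part (a), let $H=mLK$ be the entropy of $\theta$ in bits. Theorem~\ref{thm:main}, applied to a single node with distribution $\bar p$, shows that a centralized learner reaches risk $1/20$ with $O(H)$ samples. Applied to the network, it gives $O(H\log m)$ samples and $O(H)$ bits. Part (a) says that $\Omega(H\log m)$ samples are necessary even when $2^{K/4}$ bits are allowed. For large $K$, this allowance exceeds any given polynomial in $H$ and $m$.

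In part (b), a centralized learner needs $O(K)$ samples, and some node must draw a constant fraction of that number. Equal sample sizes would therefore cost a factor of order $m$ instead of $\log m$. In part (c), the entropy of $\theta$ is an arbitrarily small multiple of $m$ when $\rho$ is small.

\section{Case Studies}\label{sec:cases}

\subsection{Logistic Classifiers}

Let $M=2$, $W(1|x,\theta)=1/(1+e^{-x^T\theta})$ and $q=\mathcal N(0,\mathbf I/d)$ on $\mathbb R^d$. Suppose only that $\int|x|^2\,\bar p(dx)\le d$. The logistic function has slope at most $1/4$, so the squared distance between the classifiers for $\theta$ and $\theta'$ is at most $\frac18\int(x^T(\theta-\theta'))^2\,\bar p(dx)$. A Gaussian test channel with error variance $8D/d$ per coordinate gives
\[
R(D)\le\frac d2\log\frac1{8D},\qquad D<1/8 .
\]
By Corollary~\ref{cor:main}, the network reaches risk $2D$ with $O(d\log(1/D)+m)$ expected bits, however its known input distributions overlap. For comparison, a single round in which every node sends a bit per coordinate already costs $md$ bits.

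\subsection{Zero-error Classification}

Suppose that binary labels are given without noise by a concept from a class of VC dimension $d\ge1$. The squared distance between two concepts is twice their probability of disagreement. The class is totally bounded, with $H=O(d\log(1/D))$ for $D\le1/2$ \cite{haussler}. If the MAP rule for $\hat W$ errs at a point, the squared loss at that point is at least $1/2$.

Corollary~\ref{cor:minimax} therefore gives, for every target concept and every $\epsilon\le1/2$, expected classification error at most $\epsilon$ under $\bar p$, using
\[
O\Big(d\log\frac1\epsilon+m\Big)\ \text{expected bits}\quad\text{and}\quad
O\Big(\Big(\frac d\epsilon\log\frac1\epsilon+m\Big)\log(2m)\Big)\ \text{samples}.
\]
Boosting protocols transmit on the order of $d\log(1/\epsilon)$ {\em examples} \cite{bbfm}. When the input distributions are known, that many {\em bits}, plus $O(1)$ per node, suffice.

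\section{Conclusion}\label{sec:conclusion}

When the input distributions are known and samples can be allocated freely, the rate-distortion function of a classifier governs the communication needed to learn it collaboratively. This holds for every prior, up to a factor $1+\delta$ in the risk, a constant factor in the bits, and a constant number of bits per node. Against the centralized benchmark $R(D)/D+m$, the worst-case price in samples is a factor $\Theta(\log m)$.

Our messages are defined by optimizations over channels, and we do not know when they can be computed efficiently. The analysis also uses the known norms $\norm{\cdot}_v$ throughout, so it does not cover input distributions that depend on $\theta$. Finally, the protocol has up to $3m$ sequential messages, and we do not know how few rounds suffice.

\appendices

\section{Proofs of Lemmas~\ref{lem:message} and~\ref{lem:turn}}\label{app:lemmas}

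In this appendix the node $v$ is fixed, and we drop it from norms, inner products and $e_v$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:message}]
For a bounded function $g(y|x)$, define
\[
\zeta(g)=\frac1N\sum_{l=1}^Ng(Y_l|X_l)-\ip Wg,\qquad
\hat L(g)=\norm{W-g}^2-2\zeta(g).
\]
Then $\hat L(g)=\norm W^2+\norm g^2-\frac2N\sum_lg(Y_l|X_l)$. Apart from its first term, this depends only on $g$ and $Z$.

{\bf A noise bound:} Fix $h$ with $|h(y|x)|\le1$. Given $\theta$, the variable $\xi=h(Y|X)$ has mean $\ip Wh$ and second moment at most $\norm h^2$. For $0<t\le1$,
\[
\log Ee^{t\xi}-tE\xi\le E[e^{t\xi}-1-t\xi]\le t^2\norm h^2 .
\]
Thus $E[\exp(tN\zeta(h)-t^2N\norm h^2)\,|\,\theta,T]\le1$. Now let $h$ be determined by $T$ and a countably valued variable $O$. The Donsker--Varadhan inequality, applied given $(\theta,T)$ with $t=\kappa/2$, yields
\begin{equation}\label{eq:noise}
2E\zeta(h)\le\kappa E\norm h^2+\frac4{\kappa N}I(Z;O|\theta,T),\qquad0<\kappa\le2 .
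\end{equation}

{\bf The message:} Let $\mathcal C$ be a countable set of classifiers that is closed under midpoints and is $L_2(p_v)$-dense among all classifiers. For $\mathcal C$-valued $U$, put
\[
\Phi(U)=I(Z;U|T)+sE\hat L(U).
\]
This depends only on the joint law of $(Z,T,U)$. Its infimum is therefore unchanged if we require $U$ to be generated from $(Z,T)$. Choose such a $U$ within $\eta'$ of the infimum. We write the argument for $\eta'=0$. In general each conclusion acquires an error of at most a constant times $\eta'$, uniformly in $G$.

Put $i=I(Z;U|T)$. It is finite because $\hat L$ is bounded. Since $U$ is generated from $(Z,T)$, we have $I(Z;U|\theta,T)\le i$.

{\bf Proof of \eqref{eq:cost}:} Compare $U$ with elements of $\mathcal C$ that depend only on $T$ and approach $W_T$. This gives $\Phi(U)\le s\,e(T)$. Let $h=U-W_T$. Since $E\zeta(W_T)=0$,
\[
\frac is\le e(T)-E\hat L(U)=2E\ip{W-W_T}{h}-E\norm h^2+2E\zeta(h).
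\]
The function $h$ is determined by $(T,U)$, and $E\norm{W_{T,U}-W_T}^2=\Delta$. Hence
\[
2E\ip{W-W_T}h=2E\ip{W_{T,U}-W_T}h\le2\Delta+\tfrac12E\norm h^2 .
\]
By \eqref{eq:noise} with $\kappa=1/2$, we obtain $i\le2s\Delta+8si/N$. As $N\ge16s$, this proves \eqref{eq:cost}.

{\bf Proof of \eqref{eq:stable}:} The claim involves only the law of $(\theta,T,U,G)$, so we may generate $G$ from $(\theta,T,U)$. Projecting $G$ onto the closed convex set of classifiers does not increase its error. Rounding the result to $\mathcal C$ changes the error by an arbitrarily small amount. Neither step increases the information, so we may assume that $G\in\mathcal C$.

Let $G'=(U+G)/2\in\mathcal C$ and $h=U-G'$. We have
\[
I(Z;G'|T)\le i+I(Z;G|T,U)\le i+I(\theta;G|T,U).
\]
Thus $\Phi(U)\le\Phi(G')$ gives
\[
E\norm{W-U}^2-E\norm{W-G'}^2\le\frac1sI(\theta;G|T,U)+2E\zeta(h).
\]
By the parallelogram law, the left side equals
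\[
\tfrac12\big(E\norm{W-U}^2-E\norm{W-G}^2\big)+E\norm h^2 .
\]
Apply \eqref{eq:noise} with $\kappa=1$ and $O=(U,G)$, noting that $I(Z;U,G|\theta,T)=I(Z;U|\theta,T)\le i$. The terms $E\norm h^2$ cancel, leaving
\[
E\norm{W-U}^2-E\norm{W-G}^2\le\frac2sI(\theta;G|T,U)+\frac{8i}N .
\]
Finally, $e(T,U)\le E\norm{W-U}^2$, and $8i/N\le32s\Delta/N\le\alpha^2\Delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:turn}]
Write $\epsilon=\epsilon_v$ and $u=u_v$. For $1\le j\le J$, put
\[
\Delta_j=e(T_{j-1})-e(T_j),\quad
\Delta_j'=e(T_{j-1},V)-e(T_j,V),\quad
w_j=I(V;U_j|T_{j-1}),
\]
and set $\Delta_0=0$. These quantities are nonnegative, and $\sum_j\Delta'_j\le e(S,V)\le\epsilon$.

For every $0\le j\le J$ and every $G$,
\begin{equation}\label{eq:stablej}
e(T_j)-E\norm{W-G}^2\le\frac2{s_j}I(\theta;G|T_j)+\alpha^2\Delta_j .
\end{equation}
For $j\ge1$ this is \eqref{eq:stable}. For $j=0$, fix $h$ and note that $\ip Wh$ ranges over an interval of length at most $\sqrt2\norm h$. Hoeffding's lemma gives $E[\exp(2\ip{W-W_S}h-\norm h^2)\,|\,S]\le1$. The Donsker--Varadhan inequality with $h=G-W_S$ then bounds the left side of \eqref{eq:stablej} by $I(\theta;G|S)$.

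{\bf One scale:} We claim that for $1\le j\le J$,
\begin{equation}\label{eq:key}
\Delta_j\le\Delta_j'+\alpha(\Delta_j+\Delta_{j-1})+\frac{4w_j}{\alpha s_j}.
\end{equation}
Write $T=T_{j-1}$ and $h=W_{T_j}-W_T$, a function of $(T,U_j)$. Then $E\norm h^2=E\ip{W-W_T}h=\Delta_j$. Put $c=E\ip{W_{T,V}-W_T}h$. Since $W_{T,V}+h$ is a function of $(T_j,V)$,
\begin{equation}\label{eq:c}
\Delta_j'\ge2E\ip{W-W_{T,V}}h-E\norm h^2=\Delta_j-2c .
\end{equation}

To bound $c$, generate $\tilde U$ from $(T,V)$ according to the conditional law of $U_j$ given $(T,V)$. Let $\tilde h$ be $h$ evaluated at $(T,\tilde U)$. The triples $(T,V,\tilde h)$ and $(T,V,h)$ have the same law, and $\tilde U$ is independent of $\theta$ given $(T,V)$. Therefore
\[
E\norm{\tilde h}^2=\Delta_j,\qquad
E\ip{W-W_T}{\tilde h}=c,\qquad
I(\theta;\tilde U|T)\le I(V;\tilde U|T)=w_j .
\]
Apply \eqref{eq:stablej} at index $j-1$ with $G=W_T+\alpha\tilde h$. This gives
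\[
2\alpha c-\alpha^2\Delta_j\le\frac{4w_j}{s_j}+\alpha^2\Delta_{j-1}.
\]
Dividing by $\alpha$ and using \eqref{eq:c} proves \eqref{eq:key}.

{\bf The cost:} Let $\omega_j=\pi_js_j=\min\{s_j,s_a\}$ and $\Gamma=\sum_{j=1}^J\omega_j\Delta_j$. Multiply \eqref{eq:key} by $\omega_j$ and sum over $j$. Since $\omega_j\le s_a$, and $\omega_j\le2\omega_{j-1}$ for $j\ge2$, we get
\[
\Gamma\le s_a\epsilon+3\alpha\Gamma+4u/\alpha .
\]
As $\alpha\le1/6$, it follows that
\begin{equation}\label{eq:Gamma}
\Gamma\le2s_a\epsilon+8u/\alpha .
\end{equation}
By \eqref{eq:cost}, the expected cost is $\sum_j\pi_jI(Z_j;U_j|T_{j-1})\le4\Gamma$. This proves \eqref{eq:turncost}.

{\bf The error:} The messages are independent of $V$ given $(\theta,S)$, so $I(\theta;V|T_J)\le R$. Taking $j=J$ and $G=W_{T_J,V}$ in \eqref{eq:stablej} gives
\[
e(T_J)\le e(T_J,V)+\frac{2R}{s_J}+\alpha^2\Delta_J .
\]
Add \eqref{eq:key} for all $a<j\le J$. The left side telescopes to $e(T_a)$, and the terms $\Delta'_j$ combine with $e(T_J,V)$ to give $e(T_a,V)\le\epsilon$. Also $\sum_{j\ge a}\Delta_j\le\Gamma/s_a$ and $\sum_{j>a}w_j/s_j\le u/s_a$. Hence
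\[
e(T_a)\le\epsilon+\frac{3\alpha\Gamma}{s_a}+\frac{4u}{\alpha s_a}+\frac{2R}{s_J}.
\]
Substituting \eqref{eq:Gamma} and using $24\le4/\alpha$ proves \eqref{eq:turnrisk}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

An {\em ideal protocol} is a finite sequence of turns whose speakers and depths are chosen by public randomness. Its history lists the speakers, depths and messages, and so takes countably many values. Its cost is the expected sum of the costs of its turns. We allow it to start from an earlier history $S_0$, as needed for Theorem~\ref{thm:central}.

\begin{proposition}\label{prop:ideal}
Let $S_0$ take countably many values, and let $V$ be a random classifier generated from $(\theta,S_0)$. Put $R=I(\theta;V|S_0)<\infty$ and $\epsilon=E\norm{W-V}^2$. Let $\alpha\in(0,1/6]$ and $\lambda\ge m$. There is an ideal protocol that continues from $S_0$ with fresh samples and at most $3m$ turns, and whose final history $S$ satisfies, up to arbitrarily small errors,
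\[
e(S)\le(1+6\alpha)\epsilon+\frac R{2\lambda},\qquad
\mathrm{cost}\le\frac{640}\alpha(R+\lambda\epsilon).
\]
Moreover, $E\sum_vN_v\le C\alpha^{-3}\lambda\log(2m)$ and $E\sum_vN_v^2\le C\alpha^{-6}\lambda^2$.
\end{proposition}

\begin{IEEEproof}
Let $\bar m=2^L$ with $m\le\bar m<2m$. Choose $J$ with $20\lambda/\alpha\le s_J<40\lambda/\alpha$, and put $a=J-L$. Then $s_J=\bar ms_a$, and $a\ge1$ because $\lambda\ge m$.

Consider $\bar m$ successive random turns, each taken by an independent uniform node, with histories $S_1,\dots,S_{\bar m}$. These histories are independent of $V$ given $(\theta,S_0)$. Hence $I(\theta;V|S_t)\le R$, and Lemma~\ref{lem:turn} applies at each step.

Let $\bar u_t$ be the average of $u_v$ over the nodes when the history is $S_{t-1}$. The speaker and depth are independent of the past, so $\bar u_t=I(V;S_t|S_{t-1})$. By the chain rule,
\[
\sum_{t=1}^{\bar m}\bar u_t=I(V;S_{\bar m}|S_0)\le R .
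\]
Fix an index $\tau$ with $\bar u_\tau\le R/\bar m$. The protocol runs the first $\tau-1$ turns. Then every node takes a turn of depth $a$, all of them starting from the same history $S_{\tau-1}$.

Averaging \eqref{eq:turnrisk} over the nodes gives
\[
e(S)\le(1+6\alpha)\epsilon+\frac{8R}{\alpha s_J}+\frac{2R}{s_J}\le(1+6\alpha)\epsilon+\frac R{2\lambda}.
\]
By \eqref{eq:turncost}, the first $\tau-1$ turns cost at most $8s_J\epsilon+32R/\alpha$. A turn of depth $a$ costs no more than a random turn, so the last $m$ turns cost at most
\[
m\,(8s_a\epsilon+32\bar u_\tau/\alpha)\le8s_J\epsilon+32R/\alpha .
\]
Adding the two bounds gives the stated cost.

A turn of depth $j$ uses at most $C\alpha^{-2}s_j$ samples, and depth $j\in\{a,\dots,J\}$ has probability at most $s_a/s_j$. The number $\nu$ of samples in a random turn therefore satisfies
\[
E\nu\le C\alpha^{-2}(L+1)s_a,\qquad E\nu^2\le C\alpha^{-4}s_as_J .
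\]
The first bound gives the claim on $E\sum_vN_v$. Two different random turns have the same speaker with probability $1/m$, independently of their depths. Hence
\[
E\sum_vN_v^2\le2\bar mE\nu^2+\frac2m(\bar mE\nu)^2+Cm\alpha^{-4}s_a^2\le C\alpha^{-4}s_J^2,
\]
because $(L+1)^2/m$ is bounded.
\end{IEEEproof}

To convert cost into bits, we use the strong functional representation lemma \cite[Theorem~1]{sfrl}. Suppose that $I(Z;U)$ equals $I_2<\infty$ bits. Then there are a variable $\Omega$ independent of $Z$ and a function $\psi$ such that $(Z,\psi(Z,\Omega))$ has the law of $(Z,U)$, and the conditional entropy of $\psi(Z,\Omega)$ given $\Omega$ is at most $I_2+\log_2(I_2+1)+4$ bits.

\begin{lemma}\label{lem:coding}
Consider an ideal protocol that starts from the empty history and has at most $k$ turns, cost $I$ and final history $S$. Let $\alpha\in(0,1]$. There is a deterministic protocol with at most $k$ messages, fixed sample sizes, risk at most $(1+\alpha)e(S)$, and $E[B]\le(8/\alpha)(4I+5k)$. Its values of $\sum_vN_v$ and $\sum_vN_v^2$ are at most $8/\alpha$ times their expectations in the ideal protocol.
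\end{lemma}

\begin{IEEEproof}
Apply the cited lemma to each turn, separately for each value of its speaker, depth and starting history, using independent public variables $\Omega$. Encode the message with a prefix code for its conditional law given these data. For a turn of cost $i$ nats, the expected length is at most $4i+5$ bits. All nodes decode the message, and the joint law of $\theta$, the samples and the decoded history is that of the ideal protocol. Output $W_S$.

It remains to fix the public randomness. By Markov's inequality, the conditional risk is at most $(1+\alpha)e(S)$ with probability at least $\alpha/(1+\alpha)\ge\alpha/2$. Each of the other three quantities exceeds $8/\alpha$ times its mean with probability at most $\alpha/8$. Hence some value of the public randomness meets all four bounds.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Take $\alpha=\delta/10$ and a trivial $S_0$. Choose $V$ with $\epsilon\le D$ and with $I(\theta;V)$ arbitrarily close to $R(D)$. Apply Proposition~\ref{prop:ideal} and Lemma~\ref{lem:coding}. Since $(1+\alpha)(1+6\alpha)\le1+8\alpha$, the risk is at most $(1+8\alpha)D+R(D)/\lambda$ plus an arbitrarily small error. The remaining slack $2\alpha D$ absorbs this error, and the term $m$ absorbs the error in the cost. The other bounds follow, using $\max_vN_v\le(\sum_vN_v^2)^{1/2}$.
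\end{IEEEproof}

\section{Proofs of Corollary~\ref{cor:minimax} and Theorem~\ref{thm:central}}\label{app:consequences}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:minimax}]
Every prior has $R(D)\le H$. Apply Theorem~\ref{thm:main} with $\delta=1$ and $\lambda=m+H/D$. For every prior it gives a protocol with risk at most $3D$, at most $B_0=C(H+m)$ expected bits, and at most $N_0=C\lambda\log(2m)$ samples.

Suppose first that $\Lambda$ is finite. Among protocols with at most $N_0$ samples, define the loss at $\theta$ to be
\[
E[\norm{W-\hat W}^2\,|\,\theta]/D+E[B\,|\,\theta]/B_0 .
\]
Given a prior, use the protocol for its equal mixture with the uniform prior. This protocol has finite loss at every $\theta$, and average loss at most $8$ under the given prior. By the minimax theorem, some finite mixture of protocols has loss at most $9$ at every $\theta$. Stop this mixture after $\lceil9B_0/D\rceil$ bits, with an arbitrary output if it has not finished. By Markov's inequality its risk is then at most $11D$, and its length is bounded.

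For a totally bounded family, apply this to a finite $\eta$-net of its members, and extend the protocol arbitrarily to samples that are impossible under the net. Replacing a regression function by a net point changes the law of one sample by at most $\sqrt{Mm}\,\eta$ in total variation. The number of samples, the length and the squared error are bounded independently of $\eta$, and the squared error is Lipschitz in $W$. For small enough $\eta$, every member therefore has risk at most $12D$ and expected length at most $10B_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:central}]
If $r(n)=0$, then \eqref{eq:regular} gives $r(0)=0$ and no communication is needed. Assume that $r(n)>0$. Let $\ell=\lfloor\log_2n\rfloor$ and $n_k=\lfloor n2^{-k}\rfloor$, so that $n_{\ell+1}=0$. Choose $\alpha\in(0,1/6]$ and $\beta\in(0,1/4]$ so small that
\begin{equation}\label{eq:beta}
(1+\alpha)(1+6\alpha)\Big(1+A\sum_{k\ge1}(2^b\beta)^k\Big)<1+\delta .
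\end{equation}

Run Proposition~\ref{prop:ideal} in stages $k=\ell,\ell-1,\dots,0$, each continuing from the previous history. Let $D_k$ be the value of $e$ after stage $k$, and put $D_{\ell+1}=r(0)$. In stage $k$, take $\lambda_k=m+n_k/(\beta\gamma)$. Let $V$ be the posterior mean computed from $n_k$ pooled samples that are independent of the protocol given $\theta$. Then $\epsilon=r(n_k)$.

If $S_0$ is the history at the start of the stage, then $W_{S_0}\ge\gamma$. Bounding relative entropy by the $\chi^2$ divergence gives
\[
I(\theta;V|S_0)\le n_k\,E\!\int\KL\big(W(\cdot|x,\theta)\,\|\,W_{S_0}(\cdot|x)\big)\,\bar p(dx)\le\frac{n_kD_{k+1}}\gamma .
\]
The proposition yields $D_k\le(1+6\alpha)r(n_k)+\beta D_{k+1}$, and hence
\begin{equation}\label{eq:stages}
D_k\le(1+6\alpha)\sum_{l=k}^{\ell+1}\beta^{l-k}r(n_l).
\end{equation}
Apply Lemma~\ref{lem:coding} once, to all the stages together. The risk bound follows from \eqref{eq:regular}, \eqref{eq:beta} and \eqref{eq:stages}, with the strict inequality in \eqref{eq:beta} absorbing the small errors. The sample bound follows by summing the $\lambda_k$.

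There are at most $3m(\ell+1)$ turns. Since $r\le2$, their total cost is at most
\[
C'\sum_{k=0}^{\ell}\big(n_kD_{k+1}+n_kr(n_k)+m\big)
\le C'\Big(m(\ell+1)+\sum_{l=0}^{\ell+1}n2^{-l}r(n_l)\Big),
\]
where we used \eqref{eq:stages} and $2\beta\le1/2$, and enlarged $C'$. For $l\le\ell$ we have $n_l-n_{l+1}\ge n2^{-l}/4$. As $r$ is nonincreasing, the last sum is at most $C\sum_{t<n}r(t)$. By Pinsker's inequality, $r(t)\le2I(\theta;Z_{t+1}|Z^t)$. The chain rule gives $\sum_{t<n}r(t)\le2I(Z^n;\theta)$, which completes the proof.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $Q=2^K$ and $t=\lfloor K/4\rfloor$. The problems in (a) and (b) are built from {\em cells}. Each cell $c$ has an independent index $\theta_c$, uniform on $\{1,\dots,Q\}$. An input is a pair $(c,\xi)$, where $\xi$ is uniform on $\{-1,1\}^Q$ and independent of $c$. The label $Y\in\{-1,1\}$ satisfies
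\[
\Pr(Y=1\,|\,c,\xi,\theta)=\tfrac12+\tfrac14\xi_{\theta_c}.
\]
Let $F_c$ be the event that some node draws more than $t$ samples in cell $c$.

\begin{lemma}\label{lem:cell}
If $E[B]\le2^{K/4}$, the risk on test inputs in cell $c$ is at least $0.11-\Pr(F_c)/8$.
\end{lemma}

\begin{IEEEproof}
Modify the protocol as follows. A node that reaches its $(t+1)$st sample in cell $c$ writes a special symbol, which aborts the protocol. The protocol also aborts if it is unfinished after $B_1=\lceil100\cdot2^{K/4}\rceil$ symbols. On aborting it outputs the constant classifier $1/2$, whose loss is $1/8$. It aborts with probability at most $\Pr(F_c)+0.01$.

Give each node an infinite sequence of samples in advance. Condition on all public and private randomness, the other indices, the cell of every sample, and all samples outside cell $c$. These are independent of $\theta_c$. The board $\Pi$ is now produced by a deterministic protocol in which each node holds $t$ samples from cell $c$. It takes at most $3^{B_1}$ values.

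Let $P_z$ be the law of $\Pi$ when $\theta_c=z$. Let $P_0$ be its law when the labels in cell $c$ are instead independent fair signs. Let $P_{z,v}$ be its law when node $v$ has data from index $z$ and all other nodes have fair signs. The inputs that produce a given board form a product set, so
\[
\frac{P_z}{P_0}=\prod_v\frac{P_{z,v}}{P_0}.
\]
For $x_v\ge0$ we have $(1-\prod_vx_v)^+\le\sum_v(1-x_v)^+$. Taking expectations under $P_0$ gives
\[
\TV(P_z,P_0)\le\sum_v\TV(P_{z,v},P_0).
\]

Let $A_{z,v}\in\{-1,1\}^t$ list the products $Y\xi_z$ over the samples of node $v$. With fair signs these vectors are independent over all pairs $(z,v)$. Writing $I_0$ for mutual information under that law, we get
\[
\sum_{z,v}I_0(A_{z,v};\Pi)\le B_1\log3 .
\]
The likelihood ratio of node $v$'s data under index $z$ is a function of $A_{z,v}$ and is at most $2^t$. By convexity of relative entropy, $\KL(P_{z,v}\|P_0)\le2^tI_0(A_{z,v};\Pi)$. The Pinsker and Cauchy--Schwarz inequalities now give
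\[
\frac1Q\sum_z\TV(P_z,P_0)\le\sqrt{\frac{m\,2^{t-1}B_1\log3}Q}\le\sqrt{\frac{56m}{2^{K/2}}}<0.01,
\]
where the last step uses $K\ge2L+40$.

Write the output in cell $c$ as $\frac12+\frac14g(\xi)$, with $|g|\le2$. Its loss for index $z$ is $\frac18E_\xi(\xi_z-g)^2$, which lies in $[0,9/8]$. For any fixed $g$, the average of this loss over $z$ is at least $\frac18(1-1/Q)$, because $\frac1Q\sum_z\xi_z$ has second moment $1/Q$. The law $P_0$ does not depend on $z$, so the modified protocol has risk at least
\[
\tfrac18(1-1/Q)-\tfrac98(0.01)>0.113
\]
in cell $c$. The original protocol therefore has risk at least $0.113-(\Pr(F_c)+0.01)/8$ there.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
{\bf Part (a):} For each level $j=1,\dots,L$, partition the nodes into groups of size $2^j$ and give each group $2^j$ cells of its own. There are $m$ cells per level and $mL$ in all. A node draws an input by choosing a uniform level and then a uniform cell of its group at that level. Under $\bar p$ the cell is uniform. By Lemma~\ref{lem:cell}, an admissible protocol satisfies
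\begin{equation}\label{eq:many}
\sum_c\Pr(F_c)\ge0.48\,mL .
\end{equation}

Put $\tau_j=tL2^j/50$. A sample of node $v$ falls in a given level-$j$ cell with probability at most $1/(L2^j)$. By a union bound over sets of $t+1$ samples, the probability that more than $t$ of the node's first $\lfloor\tau_j\rfloor$ samples fall in that cell is at most
\[
(e/50)^{t+1}\le2^{-4(t+1)}\le1/Q .
\]
Outside this event, node $v$ can cause $F_c$ at level $j$ only if $N_v>\tau_j$. The node sees $2^j$ cells at level $j$, and
\[
\sum_{j:\,\tau_j<N_v}2^j\le\frac{100N_v}{tL}.
\]
There are at most $m^2L$ pairs of a node and a cell, so
\[
\sum_c\Pr(F_c)\le\frac{m^2L}Q+\frac{100}{tL}\,E\sum_vN_v .
\]
Combining this with \eqref{eq:many}, $m/Q<0.01$ and $t\ge K/5$ gives
\[
E\sum_vN_v\ge0.0047\,t\,mL^2\ge mL^2K/2000 .
\]

{\bf Part (b):} Use a single cell, seen by all nodes. Lemma~\ref{lem:cell} gives $\Pr(F_c)\ge0.48$, and $F_c$ implies $\max_vN_v>K/4$.

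{\bf Part (c):} Let the input of node $v$ always be the point $v$, and let its label be $\theta_v$. Until node $v$ first writes, the board does not involve $\theta_v$. Thus, conditionally on node $v$ never writing, $\theta_v$ is still Bernoulli$(\rho)$ and is independent of the output. The conditional risk at $v$ is then at least $2\rho(1-\rho)$. If the overall risk is at most $\rho(1-\rho)$, the expected number of silent nodes is at most $m/2$. Every other node writes at least one bit.
\end{IEEEproof}

\end{document}
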